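# Hierarchical Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-level private information retrieval (PIR), one distinguished set of messages is protected against more colluding servers than the rest. We ask what it costs to give every message such protection. The messages, replicated on $N$ servers, are arranged in $J$ levels of nested categories. Every level-$j$ category has $K_j$ messages, which must be indistinguishable to any $T_j$ servers. We give a recursive code and a converse whose rates differ by a factor of at most $\prod_{j\ge2}(1+O(\ln M_j/M_j))$, where $M_j=K_j/K_{j-1}$. For fixed $J$, this determines the capacity asymptotically as $M_2,\dots,M_J$ grow. We then determine the capacity of every such hierarchy within a universal constant factor. It is $\Theta\big(N^{-1}\max_n a_{(n)}\ln(n+1)\big)$, where $a_{(n)}$ is the $n$-th largest of the numbers $(T_j-T_{j+1})/K_j$ for $0\le j\le J$, with $T_0=N$, $T_{J+1}=0$ and $K_0=1$. Consequently, coding across levels improves on the best single-level scheme by a factor of order at most $\log J$, and this order is attained.

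## 1 Introduction

A PIR scheme lets a user download one of $K$ replicated messages from $N$ servers without disclosing which one. Sun and Jafar [2, 3] showed that the best rate against $T$ colluding servers is $(1-T/N)/(1-(T/N)^K)$. Their model promises nothing once $T+1$ servers collude. Several refinements have been studied.

1. *Collusion patterns.* The possible coalitions may form an arbitrary family, each of which must learn nothing [4].
2. *Leakage budgets.* Servers may be allowed a bounded amount of information about the request [5].
3. *Privacy sets.* Each of several non-colluding servers may have its own set of messages that it must not tell apart [6].
4. *Split indices.* Two users may each hold one coordinate of the request, with separate collusion thresholds and with privacy from each other [7].

The closest work is that of Zhou, Tian, Sun and Plank [1]. They define the privacy level of a set of messages and study a library in which one subset has a higher level than the whole. They give two codes and a converse, which do not meet in general, and they mention more levels as a possible extension. Their definition suggests a different question.

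**Example 1.** A library holds one pair of opposing opinion pieces on each of many topics, and it is replicated on three servers. One server should learn nothing about the request. Two colluding servers may learn the topic, but not the side, whichever topic is requested.

Here every message belongs to a sensitive set. With subtopics inside topics, we obtain a system whose privacy degrades gradually: larger coalitions can narrow the request down to smaller categories. We study the capacity of this system when categories of the same level have equal size.

Our code treats the interference in a Sun–Jafar type scheme as a new library and retrieves it with a code that has one level fewer. A recursive converse shows that this is asymptotically optimal for fixed depth and large branching. For deep hierarchies with small branching, a second converse handles many levels at once and gives the capacity within a constant factor. Both converses hold for nonlinear codes.

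Several ingredients are borrowed. Sums indexed by message sets, random invertible precoding, and averaging over coalitions come from [2, 3]. Masking with Reed–Solomon noise is standard [8], and recursion on a derived database goes back at least to [9]. Submodularity in the messages was used for one small system in [1, Proposition 1].

**Notations:** We write $i:j$ for $\{i,\dots,j\}$, and $W_X$ for the messages with indices in $X$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 Problem Formulation

The retrieval model is that of [1]. Each of $N$ servers stores $K_J$ independent messages, uniform on $\mathbb F_q^L$. To retrieve $W_k$, the user sends queries $Q^{[k]}_{1:N}$ that are independent of the messages. Server $n$ returns $A_n^{[k]}$, a function of its query and the messages, whose length is determined by the query. The user must recover $W_k$ without error.

The rate $R$ is $L$ divided by the expected total answer length. The capacity $C$ is the supremum of $R$ over all schemes, $L$ and $q$.

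**Definition 1** (Privacy level [1]). A set $\mathcal S$ of messages has privacy level $T$ if, for each set $\mathcal T$ of $T$ servers, the distribution of $Q^{[k]}_{\mathcal T}$ is the same for all $k\in\mathcal S$.

Let $J\ge1$ and $N>T_1>\dots>T_J\ge1$. Let $K_j=M_1\cdots M_j$ with integers $M_j\ge2$. Put $K_0=1$, $T_0=N$ and $T_{J+1}=0$.

The *level-$j$ categories* are the consecutive intervals of length $K_j$ that partition $1:K_J$. For $j\ge1$, each consists of $M_j$ categories of level $j-1$, called its *children*. In the $(N,T_1:K_1,\dots,T_J:K_J)$ *hierarchical PIR system*, every level-$j$ category must have privacy level $T_j$.

For $j\in0:J$, define
$$g_j=T_j-T_{j+1},\qquad a_j=g_j/K_j,\qquad N_j=N-T_{j+1}=g_0+\dots+g_j .$$

## 3 Main Result

For $j\ge1$ and $x>0$, let
$$y_j(x)=\frac{g_j}{g_j+K_{j-1}x},\qquad F_j(x)=\frac{x}{1-y_j(x)^{M_j}}=\frac{x+g_j/K_{j-1}}{\sum_{s=0}^{M_j-1}y_j(x)^s}. \tag{1}$$
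The two expressions show that $F_j(x)/x$ is decreasing and $F_j(x)$ is increasing. Since $y_j(x)^{-M_j}=(1+x/(M_ja_j))^{M_j}$ lies between $1+x/a_j$ and $e^{x/a_j}$, we also have
$$x+a_je^{-x/a_j}\le \frac{x}{1-e^{-x/a_j}}\le F_j(x)\le x+a_j. \tag{2}$$

Starting from $u_0=v_0=g_0$, define
$$u_j=F_j(u_{j-1}),\qquad v_j=\max\Big\{v_{j-1},\ \frac{N_j\,F_j(v_{j-1})}{g_j+K_{j-1}v_{j-1}}\Big\}.$$

Let $\eta(M)$ be the root of $\eta+\eta^M=1$ in $(0,1)$. It increases with $M$, and $\eta(2)>0.618$. For $M\ge3$ we have $\eta(M)\ge1-(\ln M)/M$, because $(1-(\ln M)/M)^M\le 1/M\le(\ln M)/M$.

**Theorem 1.** *The capacity of the hierarchical PIR system satisfies*
$$\frac{u_J}{N}\prod_{j=2}^J\eta(M_j)\ \le\ \frac{v_J}{N}\ \le\ C\ \le\ \frac{u_J}{N}.$$
*The rate $v_J/N$ is achieved by a linear code over any field with $q\ge N$.*

Let $a_{(1)}\ge\dots\ge a_{(J+1)}$ be the numbers $a_0,\dots,a_J$ in decreasing order, and put
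$$\Gamma=\max_{n\in1:J+1}a_{(n)}\ln(n+1).$$

**Theorem 2.** *There is an absolute constant $c$ such that every hierarchical PIR system satisfies*
$$\frac{\Gamma}{6N}\le C\le\frac{c\,\Gamma}{N}.$$

The upper bounds are proved in Section 5 and the lower bounds in Section 6. Our constant $c$ is very large, so Theorem 1 is the one to use numerically. We note three consequences.

1. For fixed $J$, the ratio $NC/u_J$ tends to $1$ as $M_2,\dots,M_J\to\infty$, uniformly in $N$, $M_1$ and the thresholds. For $J=1$, Theorem 1 is the capacity theorem of [3].

2. For $J=2$, Theorem 1 gives
$$C_\infty\le C\le\frac{C_\infty}{1-(T_2/N)^{M_2}},\qquad C_\infty=\frac{u_1}{N}=\frac{1-T_1/N}{1-\left(\frac{T_1-T_2}{N-T_2}\right)^{K_1}}. \tag{3}$$
Here we used $v_2\ge v_1=u_1$, and $K_1u_1\ge N-T_2$, which follows from (1). Thus $C_\infty$ is the exact capacity in the limit of many categories.

3. A *single-level scheme* downloads the whole level-$j$ category of the request, using the optimal $T_{j+1}$-private code on the $K_J/K_j$ categories. Its rate is
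$$R_j=\frac{N_j}{NK_j\big(1-(T_{j+1}/N)^{K_J/K_j}\big)}\ge\frac{a_j}{N}.$$
Hence $C\le c\ln(J+2)\max_jR_j$. This order is attained by $N=2^{J+1}-1$, $K_j=2^j$ and $T_j=N+1-2^j$. There every $a_j$ equals $1$, so $C\ge\ln(J+2)/(6N)$, while $R_j\le 2/(N(1-e^{-1/2}))<6/N$ for all $j$.

## 4 A Gentle Start

Example 1 is the $(3,2:2,1:K_2)$ system. Take $L=4$. Let $\mathsf a_{1:4}$ and $\mathsf b_{1:4}$ be the desired message and its partner after independent, uniformly random invertible precoding. Let $\mathsf z_{1:3}$ be independent, uniformly random linear forms in the whole library. Arrange these in three *slots*:

| | slot 0 | slot 1 | slot 2 |
|---|---|---|---|
| row 1 | $\mathsf z_1$ | $\mathsf a_1$ | $\mathsf a_3$ |
| row 2 | $\mathsf z_2$ | $\mathsf b_1$ | $\mathsf b_2$ |
| row 3 | $\mathsf z_3$ | $\mathsf a_2+\mathsf b_2$ | $\mathsf a_4$ |

To retrieve the partner, the last column is $(\mathsf a_2,\mathsf b_3,\mathsf b_4)$ instead.

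**Encoding:** Each row lists the coefficients of a quadratic polynomial. The three servers evaluate these polynomials at three distinct points.

**Decoding and correctness:** Interpolation recovers the table, and hence $\mathsf a_{1:4}$.

**Privacy:** One server sees uniform noise. Two servers can eliminate slot 0. For a known scalar $\gamma$, they then see the forms
$$\mathsf a_1+\gamma\mathsf a_3,\qquad \mathsf b_1+\gamma\mathsf b_2,\qquad (\mathsf a_2+\gamma\mathsf a_4)+\mathsf b_2 .$$
Each message contributes a uniformly random pair of linearly independent forms. The same is true when the partner is requested.

**Performance:** The rate is $4/9$, which by (3) is optimal as $K_2\to\infty$. In that limit, single-level schemes reach $1/3$, and the converse of [1] gives only $1/2$. If just one pair is sensitive, the block cancellation code of [1] reaches $6/13$. Protecting all pairs is therefore strictly more expensive than protecting one.

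The table contains both steps of the general code. Slot 0 *masks* the later slots, and the entry $\mathsf b_2$ *cancels* the interference on $\mathsf a_2$. If $\mathsf a$ is replaced by a category of several messages, each has its own interference, and the user must fetch the right one privately. That is a hierarchical PIR problem with one level fewer.

## 5 Capacity Upper Bounds

### 5.1 Converse proof of Theorem 1

Fix a scheme of rate $R$, and define
$$f_k(t,X)=\frac1L\binom Nt^{-1}\sum_{|\mathcal T|=t}H\big(A^{[k]}_{\mathcal T}\mid Q^{[k]}_{1:N},W_X\big).$$
The queries are independent of the messages, so each term is unchanged if $Q^{[k]}_{1:N}$ is replaced by $Q^{[k]}_{\mathcal T}$. By privacy, for $t\le T_j$ the value $f_k(t,X)$ depends on $k$ only through its level-$j$ category $\mathcal S$. We may therefore define
$$\beta_{\mathcal S}(X)=\frac{f_k(T_j,X)-f_k(T_{j+1},X)}{g_j},\qquad I_{\mathcal S}(U|X)=f_k(T_{j+1},X)-f_k(T_{j+1},X\cup U).$$
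The first is the new entropy per server as a coalition grows from $T_{j+1}$ to $T_j$ members. The second is the information about $W_U$ in $T_{j+1}$ answers, and it obeys the chain rule.

**Lemma 1.**

1. *$\beta_{\mathcal S}(X)\ge0$, and $\beta_{\mathcal S'}(X')\le\beta_{\mathcal S}(X)$ whenever $\mathcal S'\subseteq\mathcal S$ and $X'\supseteq X$.*
2. *$I_{\mathcal S}(U|X)\le I_{\mathcal S}(U|X')$ whenever $X\subseteq X'$ and $X'\cap U=\emptyset$.*
3. *If $\mathcal S'$ is a child of the level-$j$ category $\mathcal S$, then*
$$I_{\mathcal S}(U|X)=I_{\mathcal S'}(U|X)-g_j\big(\beta_{\mathcal S}(X)-\beta_{\mathcal S}(X\cup U)\big).$$

*Proof.* The difference $f_k(t,X)-f_k(t-1,X)$ is the average of $L^{-1}H(A_{n_t}\mid A_{n_1},\dots,A_{n_{t-1}},Q_{1:N},W_X)$ over all orderings of the servers. It is nonnegative, and nonincreasing in both $t$ and $X$. This gives item 1.

For $X$ disjoint from $U$, the quantity $I_{\mathcal S}(U|X)$ is an average of terms $|U|-L^{-1}H(W_U\mid A_{\mathcal T},Q_{1:N},W_X)$. This gives item 2. Item 3 follows from the definitions. ∎

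**Definition 2.** A number $w>0$ is *admissible at level $j$* if
$$I_{\mathcal S}(\mathcal S|X)\ge K_j\big(1-w\beta_{\mathcal S}(X)\big)$$
for every level-$j$ category $\mathcal S$ and every $X$ disjoint from $\mathcal S$.

Increasing $w$ preserves admissibility. For the whole library $\mathcal S$, we have $I_{\mathcal S}=0$ and $\beta_{\mathcal S}(\emptyset)\le f_k(1,\emptyset)\le1/(NR)$. Hence
$$w\text{ admissible at level }J\quad\Longrightarrow\quad R\le w/N. \tag{4}$$
The upper bound in Theorem 1 now follows from the next lemma.

**Lemma 2.** *The number $u_j$ is admissible at level $j$.*

*Proof.* For $k\notin X$, correctness gives $f_k(N,X)-f_k(N,X\cup\{k\})=1$. Therefore $I_{\{k\}}(\{k\}|X)\ge1-g_0\beta_{\{k\}}(X)$, which is the case $j=0$.

For $j\ge1$, write $w=u_{j-1}$, $y=y_j(w)$, $M=M_j$ and $K'=K_{j-1}$. List the children of $\mathcal S$ in uniformly random order as $\mathcal B_1,\dots,\mathcal B_M$, and put
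$$X_s=X\cup\mathcal B_1\cup\dots\cup\mathcal B_s,\qquad \bar\beta_s=\mathbb E\,\beta_{\mathcal S}(X_s),\qquad \iota_s=\mathbb E\,I_{\mathcal S}(\mathcal B_s|X_{s-1}).$$
The induction hypothesis and items 1 and 3 of Lemma 1 give
$$\iota_s\ge K'(1-w\bar\beta_{s-1})-g_j(\bar\beta_{s-1}-\bar\beta_s)=K'-(g_j+K'w)(\bar\beta_{s-1}-y\bar\beta_s).$$
The $\iota_s$ sum to $I_{\mathcal S}(\mathcal S|X)$. By item 2 and exchangeability they are nondecreasing, so their mean is at least their mean under the decreasing weights $y^{s-1}$. The weighted lower bounds telescope, and we obtain
$$\frac{I_{\mathcal S}(\mathcal S|X)}{M}\ge K'-\frac{(g_j+K'w)\bar\beta_0}{\sum_{s=1}^{M}y^{s-1}}=K'\big(1-F_j(w)\beta_{\mathcal S}(X)\big).\qquad∎$$

### 5.2 Converse proof of Theorem 2

When $M_j$ is small, $F_j(x)-x$ decays only polynomially in $x/a_j$, whereas Theorem 2 needs exponential decay.

We again reveal categories one at a time, that is, add them to the conditioning. By Lemma 1, a decrease $\delta$ in $\beta_{\mathcal S}$ at level $h$ costs $g_h\delta$. It also improves the bound for every message of $\mathcal S$ that is revealed later. We construct a random order in which, at each moment, enough later messages are expected to repay this cost.

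**Blocks of levels.** Put $\epsilon=2^{-11}$, $\Lambda=4/\epsilon$, $\lambda=48\Lambda\Gamma/\epsilon$, and
$$G_j=\min_{h\in0:J}\big(\Lambda\Gamma/a_h+|j-h|\big),\qquad V_j=\frac{K_j}{12G_j}.$$
Then $G_j\ge\Lambda\ln2\ge2^{12}$, $|G_j-G_h|\le|j-h|$, and $a_j\le\Lambda\Gamma/G_j$. Since $\Gamma/a_{(n)}\ge\ln(n+1)$,
$$\sum_je^{-\epsilon G_j/2}\le\sum_{n\ge1}(n+1)^{-2}\sum_{d\in\mathbb Z}e^{-\epsilon|d|/2}=O(1). \tag{5}$$

Start with $j=J$. If $K_j\ge G_j$, let $i$ be the largest level with $K_j/K_i\ge G_j$, declare the levels $i+1:j$ a *block*, and repeat from $i$. This yields levels $j_0<\dots<j_m=J$ with $K_{j_0}<G_{j_0}$, where possibly $m=0$. Block $r$ consists of the levels $j_{r-1}+1:j_r$.

The following notation is local to a block $i+1:j$:
$$G=G_j,\quad M=M_{i+1},\quad n_h=\epsilon K_h/K_i,\quad \mu_i=1,\quad \mu_h=\mu_{h-1}+n_h\quad(i<h\le j).$$
We have $2^{j-i-1}\le K_j/K_{i+1}<G$, so $G/2\le G_h\le2G$ for $h\in i:j$. Consequently, for $i<h\le j$,
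$$\lambda V_in_h\ge g_h,\qquad \mu_h\frac{K_i}{K_h}\le\frac{K_i}{K_h}+2\epsilon\le\frac34,\qquad \mu_j\frac{K_i}{K_j}\le3\epsilon. \tag{6}$$

**The revealing procedure.** Order the children of every category independently and uniformly at random, and break all ties by these orders. In a category of level $i+1$, the first $\lceil M/3\rceil$ children are *terminals* and the others are *gates*. Gates make up between $1/2$ and $2/3$ of the children. Terminals are revealed whole, while gates lead to the next block.

A *visit* to a level-$h$ category $\mathcal S$, for $i<h\le j$, is a sequence of *steps*. After each step, an independent coin ends the visit with probability $\mu_{h-1}/\mu_h$. A visit at the top level $j$ is a *call*.

If $h>i+1$, a step is a visit to the child of $\mathcal S$ with the least load, defined below. If $h=i+1$, a step is a *request*, which does the following.

1. If it is the first request of the current call, it reveals $b=\lceil V_j/K_i\rceil$ unrevealed terminals of $\mathcal S$, one at a time. These form the *batch* of the call.
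2. If $i>j_0$ and its score, defined below, is at most $\epsilon G$, the request is *granted*. It then calls the gate of $\mathcal S$ that has been called least often, following the rules of the block below. Otherwise the request is *refused*.

Loads and scores count only the requests and terminals of the block in question. With $B=16\epsilon G=G/128$, the *load* of a level-$h$ category is
$$\frac{K_i}{K_h}\big(\#\text{granted requests in it}+B\cdot\#\text{revealed terminals in it}\big).$$
The *score* of a request is
$$\frac{K_i}{K_j}Z+\sum_{h=i+1}^j\frac{K_i}{K_h}Z_h .$$
Here $Z$ counts the requests in earlier calls of the same level-$j$ category, and $Z_h$ counts those in the earlier steps of the current level-$h$ visit.

Put $\pi_1=1$, and $\pi_r=4G_{j_r}^2e^{-3\epsilon G_{j_r}/4}$ for $r\ge2$. By (5), $\sum_r\pi_r=O(1)$. The following lemma is proved in the appendix.

**Lemma 3.** *Suppose a category at the top level $j$ of block $r$ is called at most $G_j/16$ times. Then:*

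1. *Every call finds enough terminals for its batch, and every level-$i$ gate in the category is called at most $G_i/16$ times.*
2. *The expected number of refused requests of block $r$ in the category is at most $\pi_r\mu_jG_j/16$.*

**Lemma 4.** *If $w\ge\lambda$ is admissible at levels $j_0,\dots,j_{r-1}$, then $w+204\lambda\Pi_r$ is admissible at level $j_r$, where $\Pi_r=\sum_{d=0}^{r-1}(2/3)^d\pi_{r-d}$.*

*Proof.* Fix a level-$j_r$ category $\mathcal B$ and a set $X$ disjoint from it, and let $\beta_0=\beta_{\mathcal B}(X)$. Call $\mathcal B$ exactly $\lfloor G_{j_r}/16\rfloor$ times. By Lemma 3, applied block by block, the procedure is well defined and has a finite expected number of steps. The revealed terminals are disjoint, and their union $U$ satisfies
$$|U|\ge (G_{j_r}/17)\,V_{j_r}=|\mathcal B|/204 .$$

Let $Y$ denote $X$ together with everything revealed so far, and let $Y_{\mathcal E}$ be its value just before terminal $\mathcal E$ is revealed. For a step $s$ of a visit to $\mathcal S$, let $h(s)$ be the level of $\mathcal S$, and let $\delta(s)\ge0$ be the decrease of $\beta_{\mathcal S}(Y)$ during $s$.

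When $\mathcal E$ is revealed, a step is in progress at exactly those $\mathcal S$ with $\mathcal E\subsetneq\mathcal S\subseteq\mathcal B$. The chain rule, item 3 of Lemma 1, and admissibility therefore give
$$
\begin{aligned}
I_{\mathcal B}(U|X)&=\sum_{\mathcal E}I_{\mathcal E}(\mathcal E|Y_{\mathcal E})-\sum_sg_{h(s)}\delta(s)\\
&\ge|U|(1-w\beta_0)+\lambda\sum_{\mathcal E}|\mathcal E|\big(\beta_0-\beta_{\mathcal E}(Y_{\mathcal E})\big)-\sum_sg_{h(s)}\delta(s).
\end{aligned}\tag{7}
$$
We used $w\ge\lambda$ and $\beta_{\mathcal E}(Y_{\mathcal E})\le\beta_0$.

For a request $\rho$ of a block $i+1:j$, write $V(\rho)=V_i$. Let $\Delta(\rho)$ be the sum of $\delta(s)$ over the completed steps of the visits in progress at levels $i+1:j$ when $\rho$ starts. Among these steps, those at a lower level take place later and in a smaller category. Item 1 of Lemma 1 thus gives, by telescoping,
$$\Delta(\rho)\le\beta_0-\beta_{\mathcal S}(Y)\le\beta_0,$$
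where $\mathcal S$ is the level-$(i+1)$ category of $\rho$ and $Y$ is taken at the start of $\rho$.

If $\rho$ is granted, the call it makes has a batch of at least $V(\rho)$ messages inside $\mathcal S$. Every terminal $\mathcal E$ in that batch has $\beta_0-\beta_{\mathcal E}(Y_{\mathcal E})\ge\Delta(\rho)$. Different requests make different calls, so
$$\sum_{\mathcal E}|\mathcal E|\big(\beta_0-\beta_{\mathcal E}(Y_{\mathcal E})\big)\ge\sum_\rho V(\rho)\Delta(\rho)-\beta_0\sum_{\rho\text{ refused}}V(\rho). \tag{8}$$

The term $\delta(s)$ occurs in $\Delta(\rho)$ exactly when $\rho$ is a request of the same block in a later step of the same visit. Given the history up to the end of a level-$h$ step, the expected number of such requests is $(\mu_h/\mu_{h-1}-1)\mu_{h-1}=n_h$. By (6),
$$\lambda\,\mathbb E\sum_\rho V(\rho)\Delta(\rho)\ge\mathbb E\sum_sg_{h(s)}\delta(s). \tag{9}$$

A category at the top level $j$ of block $r-d$ can be called only if it lies within a gate of each of the $d$ blocks above. Given the orders, such categories have total size at most $(2/3)^d|\mathcal B|$. By Lemma 3 and (6), each contributes at most $V_i\pi_{r-d}\mu_jG_j/16\le\pi_{r-d}K_j$ to the expectation of the last sum in (8). Combining this with (7)–(9),
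$$\mathbb E\,I_{\mathcal B}(U|X)\ge\mathbb E|U|\,(1-w\beta_0)-\lambda\beta_0|\mathcal B|\Pi_r. \tag{10}$$

It remains to pass from $U$ to $\mathcal B$, by the usual argument for Shearer-type inequalities [10]. Because the orders are uniform, every $k\in\mathcal B$ lies in $U$ with the same probability $\kappa=\mathbb E|U|/|\mathcal B|\ge1/204$. The chain rule and item 2 of Lemma 1 give
$$I_{\mathcal B}(U|X)\le\sum_{k\in U}I_{\mathcal B}\big(\{k\}\,\big|\,X\cup\{l\in\mathcal B:l<k\}\big).$$
Hence $\mathbb E\,I_{\mathcal B}(U|X)\le\kappa I_{\mathcal B}(\mathcal B|X)$. Dividing (10) by $\kappa$ proves the lemma. ∎

To start the induction, note that $2^{j_0}\le K_{j_0}<G_{j_0}$. Thus $j_0+1\le G_{j_0}/2\le G_h$ for all $h\le j_0$, and (2) gives
$$u_{j_0}\le\sum_{h\le j_0}a_h\le\Lambda\Gamma\le\lambda .$$
By Lemma 2, $\lambda$ is admissible at level $j_0$. Applying Lemma 4 for $r=1,\dots,m$ shows that $\lambda(1+612\sum_r\pi_r)=O(\Gamma)$ is admissible at level $J$. By (4), this proves the upper bound in Theorem 2. ∎

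## 6 The Recursive Cancellation Scheme

### 6.1 Slotted codes

The recursion needs a form of privacy that is stronger than Definition 1.

**Definition 3.** A *level-$j$ slotted code* assigns to each request $k\in1:K_j$ random linear maps
$$P_0,\dots,P_{N_j-1}:\mathbb F_q^{K_jL}\to\mathbb F_q^r,$$
called slots, with two properties.

1. For every realization and all message values $W$, the vectors $P_dW$ determine $W_k$.
2. Let $i\in1:j$ and $t=T_i-T_{j+1}$. For all scalars $\gamma_{de}$, the *$t$-view*
$$\Big(P_d+\sum_{e\ge t}\gamma_{de}P_e\Big)_{d<t}$$
has the same distribution for all $k$ in a common level-$i$ category.

The $r$ output coordinates are the *rows* of the code, and its *yield* is $L/r$.

A level-$J$ slotted code of yield $v$ gives a PIR scheme of rate $v/N$. Choose distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_q$, and send $\sum_d\alpha_n^dP_d$ to server $n$, which applies it to $W$. Interpolation recovers every $P_dW$. The queries to any $t$ servers are the image of a $t$-view under a fixed invertible $t\times t$ Vandermonde matrix, so privacy holds.

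At level $0$, take one row and $L=g_0$, and place one message symbol in each slot. The yield is $v_0$.

Now suppose we have a level-$(j-1)$ code, the *inner code*, with $r'$ rows, message length $L'$ and yield $v=L'/r'$. Write $g=g_j$, $M=M_j$ and $K'=K_{j-1}$, and let $\mathcal B$ be the child containing the request $k$. Call the slots $d<g$ *low* and the other $N_{j-1}$ slots *high*.

The first construction is masking. Fill the low slots with independent uniformly random linear maps, and fill the high slots with the inner code on $\mathcal B$. In a $t$-view with $t=T_i-T_{j+1}\ge g$, the first $g$ entries are uniform and independent of the others. The others form a $(T_i-T_j)$-view of the inner code, which is empty when $i=j$. This is a level-$j$ code of yield $v$.

The second construction also uses the low slots for retrieval.

### 6.2 Encoding, decoding, privacy, and performance

A *type* is a nonempty set $\mathcal K$ containing at most one message from each child. A type of size $s$ receives $r'm_s$ rows, where
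$$m_s=(L')^{s-1}(gr')^{M-s},\qquad\text{so that}\qquad m_sL'=gr'm_{s+1}. \tag{11}$$
By the binomial theorem, each message occurs in the types of $r'(gr'+K'L')^{M-1}$ rows. Let $L$ be $N_j$ times this number.

**Encoding:** Precode each message $W_l$ with an independent, uniformly random invertible matrix. Label the resulting $L$ symbols as $w_l(p,d)$, where $p$ ranges over the rows whose type contains $l$, and $d\in0:N_j-1$. The rows of type $\mathcal K$, with $|\mathcal K|=s$, are filled as follows.

1. Low slot $d$ of row $p$ holds $\sum_{l\in\mathcal K}w_l(p,d)$.
2. If $\mathcal K\cap\mathcal B=\{k'\}$, high slot $d$ of row $p$ holds $w_{k'}(p,d)$.
3. If $\mathcal K\cap\mathcal B=\emptyset$, define for each $k'\in\mathcal B$ the *virtual message*
$$\widetilde W_{\mathcal K,k'}=\Big(\sum_{l\in\mathcal K}w_l(p,d)\ :\ p\text{ of type }\mathcal K\cup\{k'\},\ d<g\Big).$$
By (11), it splits into $m_s$ segments of length $L'$. The high slots of the rows of type $\mathcal K$ hold $m_s$ independent copies of the inner code, one per segment. They are applied to the library $(\widetilde W_{\mathcal K,k'})_{k'\in\mathcal B}$ with request $k$.

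**Decoding and correctness:** The high symbols of $W_k$ appear alone, as do its low symbols in rows of type $\{k\}$. In rows of type $\mathcal K\cup\{k\}$ with $\mathcal K\neq\emptyset$, the low slots contain the interference $\widetilde W_{\mathcal K,k}$. The inner codes recover it, and the user subtracts it. All $L$ precoded symbols of $W_k$ are thus obtained.

**Privacy:** Fix a $t$-view with $t=T_i-T_{j+1}$, and condition on the inner codes. In entry $d<g$ of the view, a row $p$ of type $\mathcal K$ holds $\sum_{l\in\mathcal K}w'_l(p,d)$. The difference $w'_l(p,d)-w_l(p,d)$ is:

- a combination of high symbols of $W_l$, if $l\in\mathcal B$;
- zero, if $l\notin\mathcal B$ and $\mathcal K$ meets $\mathcal B$;
- a combination of low symbols of $W_l$ in rows whose type meets $\mathcal B$, if $\mathcal K$ does not meet $\mathcal B$.

Put $w'_l=w_l$ on the high symbols. Every symbol that is added in the list above is itself unchanged, so $w_l\mapsto w'_l$ is an invertible linear map. The $w'_l$ are therefore again independent uniform precodings of the messages. This holds for every value of the inner codes, so the new precodings are independent of those codes.

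The high slots involve only unchanged symbols. The view can thus be written entirely in terms of $w'$, and it has three parts:

- the low slots formed from $w'$;
- fixed combinations of high symbols of $w'$, in rows whose type meets $\mathcal B$;
- $(t-g)$-views of the inner codes, applied to the virtual messages formed from $w'$.

If $i=j$, only the first part is present, and its distribution does not depend on $k$. If $i<j$, the level-$i$ category of $k$ determines $\mathcal B$. It also determines the distribution of the inner views, since $t-g=T_i-T_j$. Property 2 of Definition 3 follows.

**Performance:** The number of rows is $r=(r'/L')\big((gr'+K'L')^M-(gr')^M\big)$. The yield is
$$\frac Lr=\frac{N_jL'(gr'+K'L')^{M-1}}{(gr'+K'L')^M-(gr')^M}=\frac{N_jF_j(v)}{g+K'v}.$$
Using the better of the two constructions at each level proves $C\ge v_J/N$.

### 6.3 Comparison with the upper bounds

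*Completion of the proof of Theorem 1.* Since $N_1=g_1+v_0$, we have $v_1=u_1$. For $j\ge2$, put $y=y_j(v_{j-1})$. Then $N_j\ge g_j$ gives
$$v_j\ge\max\{1-y^{M_j},\,y\}\,F_j(v_{j-1})\ge\eta(M_j)F_j(v_{j-1}).$$
If $v_{j-1}\ge\theta u_{j-1}$ with $0<\theta\le1$, the monotonicity properties following (1) give $F_j(v_{j-1})\ge F_j(\theta u_{j-1})\ge\theta u_j$. By induction, $v_J\ge u_J\prod_{j\ge2}\eta(M_j)$. ∎

*Completion of the proof of Theorem 2.* Let $\Gamma=a\ln(n+1)$ with $a=a_{(n)}$. List $n$ levels with $a_j\ge a$ in increasing order of $j$, and mark the first, fourth, ninth, and so on. There are $\lfloor\sqrt n\rfloor$ marked levels.

Let $0=h_0<\dots<h_{J'}=J$ be the marked levels together with $0$ and $J$. Consider the system with
$$K'_s=K_{h_s},\qquad T'_s=T_{h_{s-1}+1},\qquad s\in1:J'.$$
Its privacy requirements imply the original ones, and $a'_s\ge a_{h_s}$ for all $s\in0:J'$.

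By (2), the sequence $e^{u'_s/a}$ is nondecreasing. At each marked level above $0$, we have $u'_s\ge u'_{s-1}+ae^{-u'_{s-1}/a}$, so the sequence increases by at least $1$. It starts at a value of at least $1$, and at least $2$ if level $0$ is marked. Hence
$$u'_{J'}\ge a\ln(\lfloor\sqrt n\rfloor+1)\ge\Gamma/2 .$$

The branching between the $(s-1)$-th and $s$-th marked levels is at least $2^{2s-1}$. The product in Theorem 1 omits the bottom branching, so it has at most one further factor, from the top. It is therefore at least
$$\eta(2)\Big(1-\sum_{s\ge2}\frac{(2s-1)\ln2}{2^{2s-1}}\Big)=\eta(2)\Big(1-\frac{11\ln2}{18}\Big)>\frac13 .$$
Theorem 1 for the new system gives $C\ge\Gamma/(6N)$. ∎

## 7 Conclusion

For hierarchies with equal-size categories at each level, we determined the PIR capacity within a universal constant factor. We also determined it asymptotically for fixed depth and large branching. Three problems are not settled here: the exact capacity at finite branching for $J\ge2$, hierarchies with unequal categories, and the general capacity of the single-subset system of [1].

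## Appendix

*Proof of Lemma 3.* All counts refer to the block $i+1:j$ and the given level-$j$ category.

**Item 1.** The score of a request is at least $K_i/K_j$ times the number of earlier requests. Granted requests therefore contribute at most $\epsilon G+1\le B/8$ to the load of the level-$j$ category. A batch has $bK_i\le V_j+K_i\le2K_j/G$ messages, so at most $G/16$ batches contribute at most $B/8$. This load thus never exceeds $B/4$.

Above level $i+1$, the load of a category is the average of the loads of its children. The first request of a call therefore occurs in a category of load at most $B/4$, which has at most $M/4$ revealed terminals. Since $K_j/K_{i+1}<G$, we have $b<M/12+1$. The total after the batch is an integer below $M/3+1$, hence at most $\lceil M/3\rceil$. So the batch is available, and $b\le M/2$.

Now consider any granted request, and follow the visits in progress downward from level $j$. Passing to the least-loaded child does not increase the load. The earlier steps at level $h$ add at most $(K_i/K_h)Z_h$ through granted requests. The batch of the current call is counted at no more than one level, where it adds at most $Bb/M\le B/2$. When the request starts, its level-$(i+1)$ category therefore has load at most
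$$B/4+\epsilon G+B/2\le B .$$
That category has made at most $BM$ calls to its at least $M/2$ gates. After the new call, the chosen gate has been called at most $2B+1\le G/32\le G_i/16$ times.

**Item 2.** Toss in advance the coins of this block for $\lfloor G/16\rfloor$ calls. They determine all request counts and scores, and including calls that are never made can only increase the number of refusals.

The number $\xi_h$ of requests in a level-$h$ visit is a geometric sum of independent geometric variables. It is therefore geometric on $\{1,2,\dots\}$ with mean $\mu_h$; we set $\xi_i=1$. This already proves the claim for $r=1$.

For $0\le\theta<1/\mu_h$,
$$\mathbb E e^{\theta\xi_h}=\frac1{1-\mu_h(1-e^{-\theta})}\le\frac1{1-\mu_h\theta}. \tag{12}$$
Put $\phi_i=1$, and let $\phi_h$ be the expected sum of $\exp\big(\sum_{h'=i+1}^h(K_i/K_{h'})Z_{h'}\big)$ over the requests of one level-$h$ visit. Write $\theta=K_i/K_h$, $p=1-\mu_{h-1}/\mu_h$ and $z=\mathbb Ee^{\theta\xi_{h-1}}\ge1$.

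Step $s+1$ takes place with probability $p^s$, and the coins of different steps are independent. Hence
$$\phi_h=\phi_{h-1}\sum_{s\ge0}p^sz^s\le\frac{\phi_{h-1}}{1-p}\sum_{s\ge0}(1-p)p^sz^{s+1}=\phi_{h-1}\frac{\mu_h}{\mu_{h-1}}\,\mathbb Ee^{\theta\xi_h}\le4\phi_{h-1}\frac{\mu_h}{\mu_{h-1}},$$
by (6) and (12). It follows that $\phi_j\le4^{j-i}\mu_j\le4G^2\mu_j$.

Again by (6) and (12), each earlier call contributes an independent factor of mean at most $1/(1-3\epsilon)\le e^{4\epsilon}$ to the exponential of the score. The expected sum of $e^{\text{score}}$ over the requests of any one call is thus at most $4G^2\mu_je^{\epsilon G/4}$. For $r\ge2$, a refused request has score above $\epsilon G$, so the call has at most $\pi_r\mu_j$ refusals in expectation. Summing over the calls completes the proof. ∎
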